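# A short proof of the consistency of template estimates for surfaces represented by random linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coulaud and Richard model a meshed surface as a random linear form, equal to a template plus a population variation plus a discretization error. Variations and errors each form a centered i.i.d. sequence. Their main theorem states that a Ritz-Galerkin estimate of the template is consistent. We prove this theorem in a few lines. The estimate is the empirical mean composed with an orthogonal projection, and the discretization errors average out, so that no surface has to be compared with its mesh. The proof needs neither Gaussianity nor the two geometric assumptions of the original statement. It keeps the third assumption, a uniform bound on the errors, and gives an explicit error bound which is uniform over all small values of the precision parameter.

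**Keywords and phrases:** surface statistics, currents, random linear forms, template estimation, consistency.

## 1. Introduction

A recurring task in Computational Anatomy [5] is to recover the mean element of a population, or template, from a sample. For surfaces, this calls for a vector space in which to take averages. Vaillant and Glaunès [9] obtained one by treating a surface as a current, that is, a linear form on a Hilbert space of vector fields. Drawing on generalized stochastic processes [4, 6], Coulaud and Richard made these forms random, first in [2] and then in [3]. In [3], an observation is the sum of the template, a centered variation, and a centered error due to meshing. The template is estimated in a finite-dimensional subspace. The main result [3, Theorem 2] is that the estimate converges to the template when the sample and the subspace grow and the meshes are refined.

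The proof in [3], which is the only one we know for this model, splits the estimation error into three terms, due to projection, sampling and discretization. Two of them are evaluated by expanding multiple sums over a Gram matrix and its inverse. The discretization term is then controlled by a geometric theorem [3, Theorem 1], according to which each individual error tends to zero. That theorem rests on three propositions about normals, reproducing kernels and Jacobians.

In this paper, we keep the three terms but dispense with all of these intermediate results, thanks to two observations. First, the estimate is the empirical mean composed with an orthogonal projection. This replaces the matrix expansions. Second, consistency requires only the *mean* of the discretization errors to be small. As the errors of the model are independent and centered, a uniform bound on them is enough, and such a bound is among the hypotheses of the theorem. This replaces the geometry. What remains is the classical variance computation for an empirical mean, familiar for instance from kernel mean estimation [8, Section 2.1]. Our contribution is the reduction to that computation.

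Section 2 recalls the model. Section 3 defines the estimate and gives the complete proof of its consistency. It ends with a complement, not used in that proof, which covers biased or dependent errors under geometric assumptions.

## 2. Surface modeling

The definitions and assumptions of this section come from [3].

### 2.1. Representations of surfaces

Let $\mathcal D\subset\mathbb R^3$ be a compact cube and $V_0\subset C^1(\mathcal D,\mathbb R)$ a reproducing kernel Hilbert space with bounded kernel. Set $V=V_0^3$. A compact oriented $C^1$ surface $\mathcal S\subset\mathcal D$, with unit normal $n$ and area element $\sigma$, is represented in the dual $V^*$ by

$$s(w)=\int_{\mathcal S}\langle w(x),n(x)\rangle_{\mathbb R^3}\,d\sigma(x),\qquad w\in V.$$

The same formula, applied face by face, represents a triangular mesh.

Let $\mathcal E=(\Omega,\mathcal F,\mathbb P)$ be a probability space. A *random linear form* is a continuous linear map $T:V\to L^2(\mathcal E)$ whose realizations lie almost surely in $V^*$. These forms make up a space $V^*_{\mathcal E}$ with the norm

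$$\|T\|_{V^*_{\mathcal E}}=\sup_{\|w\|_V\le1}\|T(w)\|_{L^2(\mathcal E)},$$

which is finite by continuity. The form $T$ is centered if each $T(w)$ is. Laws, independence and Gaussianity refer to the finite-dimensional vectors $(T(w_1),\dots,T(w_p))$.

### 2.2. Observation model

The $k$th surface $\mathcal S_k$ of the sample is observed through a mesh with faces $f^\rho_{m,k}$, $1\le m\le M_k^\rho$. The precision $\rho$ is the largest area of a face. The surface and its mesh are represented by random linear forms $S_k=\mu+B_k$ and $S_k^\rho=S_k+\epsilon_k^\rho$, so that

$$S_k^\rho=\mu+B_k+\epsilon_k^\rho,\qquad k\ge1.\tag{1}$$

Here $\mu=\langle v_\mu,\cdot\rangle_V\in V^*$ is the template. The model includes two conditions.

- **(B)** The variations $B_k$ are i.i.d. and centered.
- **(E)** For each $\rho$, the errors $\epsilon_k^\rho$ are i.i.d. and centered.

Both appear in [3, Section 2.3], where the two sequences are moreover Gaussian. We do not assume that they are Gaussian, nor that they are independent of each other.

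### 2.3. Assumptions on the discretization

The theorem of [3] is stated under three further assumptions. Our proof uses only the last one.

**Assumption 1.** *For all $\rho$ and $k$, the surface $\mathcal S_k$ is partitioned into pieces $\mathcal S^\rho_{m,k}$, which diffeomorphisms $H^\rho_{m,k}$ send onto the faces $f^\rho_{m,k}$. With $J$ denoting the Jacobian matrix, the quantity*

$$\delta_k^\rho=\max_m\big(\|H^\rho_{m,k}-\mathrm{Id}\|_\infty+\|J(H^\rho_{m,k})-\mathrm{Id}\|_\infty\big)$$

*satisfies $\mathbb E[(\delta_k^\rho)^2]\le a_1(\rho)$, where $a_1(\rho)\to0$ as $\rho\to0$.*

**Assumption 2.** *For some constant $C_0$, every $\mathcal S_k$ almost surely has area at most $\sqrt{C_0}$.*

**Assumption 3.** *For some $\rho_0>0$, almost surely, $|\epsilon_k^\rho(w)|\le1$ whenever $0<\rho<\rho_0$, $k\ge1$ and $\|w\|_V\le1$.*

## 3. Template estimation

### 3.1. Estimates

Let $(\phi_i)_{i\in I}$ be a linearly independent family with dense span in $V$, and let $I^1\subset I^2\subset\cdots$ be finite sets with union $I$. Write $V^N$ for the span of $(\phi_i)_{i\in I^N}$ and $P_N$ for the orthogonal projection onto $V^N$. Let $(h^N_{m,n})$ be the inverse of the Gram matrix $(\langle\phi_m,\phi_n\rangle_V)_{m,n\in I^N}$. Given $K$ observations, the estimate of [3, Equations (21) and (22)] is

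$$\widehat{\mu_K^{N,\rho}}(w)=\sum_{m,n\in I^N}h^N_{m,n}\,\overline{S_K^\rho}(\phi_n)\,\langle\phi_m,w\rangle_V,\qquad\text{where }\ \overline{S_K^\rho}=\frac1K\sum_{k=1}^KS_k^\rho.\tag{2}$$

### 3.2. Consistency

The next theorem contains [3, Theorem 2]. It concerns the same estimate in the same norm, under a subset of the hypotheses.

**Theorem 1** (Consistency of template estimates). *In Model (1) with Conditions (B) and (E), and under Assumption 3, one has for all $N,K\ge1$ and $0<\rho<\rho_0$*

$$\big\|\widehat{\mu_K^{N,\rho}}-\mu\big\|_{V^*_{\mathcal E}}\le\|P_Nv_\mu-v_\mu\|_V+\frac{\|B_1\|_{V^*_{\mathcal E}}+1}{\sqrt K}.\tag{3}$$

*In particular,*

$$\lim_{\substack{\rho\to0\\K,N\to\infty}}\ \sup_{\|w\|_V\le1}\sqrt{\mathbb E\Big[\big|\widehat{\mu_K^{N,\rho}}(w)-\mu(w)\big|^2\Big]}=0.$$

*Proof.* Since $(h^N_{m,n})$ inverts the Gram matrix, the form (2) agrees with $\overline{S_K^\rho}$ at each $\phi_i$, $i\in I^N$. It also vanishes on the orthogonal complement of $V^N$. Hence

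$$\widehat{\mu_K^{N,\rho}}=\overline{S_K^\rho}\circ P_N.$$

Let $\|w\|_V\le1$ and put $u=P_Nw$, so that $\|u\|_V\le1$. By (1) and the self-adjointness of $P_N$,

$$\widehat{\mu_K^{N,\rho}}(w)-\mu(w)=\langle P_Nv_\mu-v_\mu,w\rangle_V+\frac1K\sum_{k=1}^KB_k(u)+\frac1K\sum_{k=1}^K\epsilon_k^\rho(u).\tag{4}$$

The first term is at most $\|P_Nv_\mu-v_\mu\|_V$ in absolute value. Within each sum, the summands are independent and centered, hence orthogonal in $L^2(\mathcal E)$. Their norms are at most $\|B_1\|_{V^*_{\mathcal E}}$ in the first sum, by (B), and at most $1$ in the second, by Assumption 3. By Pythagoras' theorem, the two averages have norms at most $\|B_1\|_{V^*_{\mathcal E}}/\sqrt K$ and $1/\sqrt K$. The triangle inequality gives (3).

Finally, the spaces $V^N$ increase and have dense union, so $P_Nv_\mu\to v_\mu$. Thus the right-hand side of (3), which does not depend on $\rho$, tends to $0$ as $N,K\to\infty$. □

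### 3.3. A complement on other models of errors

Condition (E) belongs to the model of [3], but one may wish to drop it. For instance, meshes inscribed in convex surfaces have a systematic bias. Averaging does not remove such a bias, and the geometric assumptions become useful. The following proposition is proved in Appendix A.

**Proposition 1.** *Consider Model (1) without Condition (E). Let Assumptions 1 and 2 hold, with each $H^\rho_{m,k}$ carrying the orientation of $\mathcal S^\rho_{m,k}$ to that of $f^\rho_{m,k}$. Suppose also that either (a) Assumption 3 holds, or (b) each $\epsilon_k^\rho$ is centered and Gaussian. Then there is a constant $C$ such that, for all sufficiently small $\rho$ and all $k$,*

$$\|\epsilon_k^\rho\|_{V^*_{\mathcal E}}\le C\sqrt{a_1(\rho)}.$$

The orientation convention is implicit in the comparison of normals in [3, Proposition 1]. Under (B) and the hypotheses of Proposition 1, we can bound the last average in (4) by the triangle inequality. For small $\rho$, this gives

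$$\big\|\widehat{\mu_K^{N,\rho}}-\mu\big\|_{V^*_{\mathcal E}}\le\|P_Nv_\mu-v_\mu\|_V+\frac{\|B_1\|_{V^*_{\mathcal E}}}{\sqrt K}+C\sqrt{a_1(\rho)},$$

and consistency follows again.

## 4. Discussion

The simplification can be traced to one step of [3]. In the proof of Equation (13) there, the second moment of the mean error is expanded, and the cross terms are bounded by the Cauchy-Schwarz inequality. Under (E), these terms are zero. Bounding them loses a factor $1/K$, after which each error has to be shown to be small. Keeping this factor also strengthens the conclusion: by (3), the estimate is consistent at any fixed precision $\rho<\rho_0$.

It matters that Theorem 1 does not assume Gaussianity. A bounded centered Gaussian variable is zero. Hence, in the Gaussian model, Assumption 3 forces $\epsilon_k^\rho=0$ for $\rho<\rho_0$. Likewise, Assumption 2 bounds $|S_k(w)|$ by $\sqrt{C_0}\|w\|_\infty$, and so forces $B_k=0$. The hypotheses of [3, Theorem 2] are therefore degenerate when they are all imposed together. Our proof makes no use of this fact. It applies to any variations satisfying (B), and it uses Assumption 3 only to bound $\|\epsilon_1^\rho\|_{V^*_{\mathcal E}}$. Without that assumption, (3) holds with this norm in place of $1$. In particular, nonzero Gaussian errors satisfying (E) are covered as soon as this norm stays bounded when $\rho\to0$.

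As in [3], the model contains no geometric deformation of the template. Our argument depends on the estimate being linear in the observations, and it says nothing about estimates that involve a registration step.

## Appendix A: Proof of the complement

Theorem 1 does not depend on this appendix. The argument is a standard change of variables. Related estimates appear in [1, Section 2.2] for currents of curves and in [7] for discretized varifolds.

*Proof of Proposition 1.* Convergence in $V$ and convergence in the Banach space $C^1(\mathcal D,\mathbb R^3)$ both imply pointwise convergence. So the inclusion of the first space in the second has a closed graph, and is bounded by the closed graph theorem. As $\mathcal D$ is convex, there is therefore $L>0$ such that every $w$ with $\|w\|_V\le1$ is bounded by $L$ and $L$-Lipschitz.

Fix such a $w$, as well as $k$ and $\rho$, and omit the last two from the notation. Matrices carry the operator norm; another choice only changes the constants. Let $(e_1,e_2)$ be a direct orthonormal basis of the tangent plane at $x\in\mathcal S_m$, and let $A=J(H_m)(x)$. Pulling each face back by $H_m$ gives

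$$\epsilon(w)=\sum_m\int_{\mathcal S_m}\Big[\det\big(w(H_m(x)),Ae_1,Ae_2\big)-\det\big(w(x),e_1,e_2\big)\Big]\,d\sigma(x).$$

The columns of the second determinant have norms at most $L$, $1$, $1$. Those of the first differ from them by at most $L\delta$, $\delta$, $\delta$. By multilinearity and the inequality $|\det(a,b,c)|\le|a||b||c|$, the integrand is at most $L((1+\delta)^3-1)$ in absolute value. This is at most $7L\delta$ when $\delta\le1$. With $C_1=\max(1,7L\sqrt{C_0})$, Assumption 2 yields

$$|\epsilon(w)|\le C_1\delta\quad\text{almost surely on }\{\delta\le1\}.\tag{5}$$

In case (a), let $\rho<\rho_0$. Assumption 3 gives $|\epsilon(w)|\le1\le C_1\delta$ on $\{\delta>1\}$. So the inequality in (5) holds almost surely, and $\|\epsilon(w)\|_{L^2(\mathcal E)}\le C_1\sqrt{a_1(\rho)}$.

In case (b), let $\rho$ be small enough that $a_1(\rho)\le1/2$, and set $t=C_1\sqrt{2a_1(\rho)}$. By Markov's inequality, $\delta^2\le2a_1(\rho)$ with probability at least $1/2$. Hence (5) gives $\mathbb P(|\epsilon(w)|\le t)\ge1/2$. If $\tau=\|\epsilon(w)\|_{L^2(\mathcal E)}$ is positive, the Gaussian density of $\epsilon(w)$ is bounded by $1/(2\tau)$, so the same probability is at most $t/\tau$. Thus $\tau\le2t$.

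In both cases, the result holds with $C=3C_1$. □
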